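# Exact Chi-Square Exponential Moments and PAC-Bayes Bounds for Heavy-Tailed Sums through the Brascamp–Lieb Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** PAC-Bayes bounds for heavy-tailed losses measure a sum against two quadratic variations, one empirical and one predictable. We ask whether the two can be weighted so that heavy tails cost nothing in comparison with Gaussian data. For independent data the answer is yes. Normalise a sum of independent centred vectors in $\mathbb R^d$ by one third of its empirical variation plus two thirds of its covariance. We prove that the resulting quadratic form $T$ satisfies $\mathbb E e^{\theta T/2}\le(1-\theta)^{-d/2}$ for $2/3\le\theta<1$, which is exactly the $\chi^2_d$ value. For smaller $\theta$ the same holds with empirical weight $\theta/2$. Only finite variances are assumed. No fixed weight other than $1/3$ gives even a finite uniform bound for every $\theta<1$. We deduce the Laurent–Massart inequality with unchanged constants, scale-free PAC-Bayes bounds for vector-valued losses, and finite-sample multinomial confidence regions.

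## 1 Introduction

Haddouche and Guedj (2023) showed that second moments suffice for PAC-Bayes learning. Take real martingales $M_m(h)$ indexed by predictors $h$, with empirical and predictable quadratic variations $[M]_m(h)$ and $\langle M\rangle_m(h)$. For a prior $P$ and a fixed $\lambda>0$, they prove that with probability $1-\delta$, for every $m$ and every posterior $Q$,

$$|M_m(Q)|\le\frac{\mathrm{KL}(Q,P)+\log(2/\delta)}{\lambda}+\frac\lambda2\big([M]_m(Q)+\langle M\rangle_m(Q)\big).\tag{1}$$

Here the argument $Q$ denotes averaging over $h\sim Q$. Compared with the Gaussian case, (1) counts the variance twice. Moreover, as these authors point out, the best $\lambda$ depends on the data and cannot be used.

We ask whether some average

$$W^a_m=a[M]_m+(1-a)\langle M\rangle_m$$

removes both losses, so that the normalised sum has the exponential moment bounds of a standard Gaussian for every law and every sample size. We treat vectors from the start, so the variations are $d\times d$ matrices. Write $T^a_m=M_m^\top(W^a_m)^{-1}M_m$.

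### 1.1 Understanding self-normalisation: the known routes

**Can the variance be counted only once?** For a fixed parameter it can. Delyon (2009) used the inequality

$$e^{y-y^2/6}\le1+y+y^2/3\qquad(y\in\mathbb R)\tag{2}$$

to sharpen the supermartingale of Bercu and Touati (2008) on which (1) rests. It gives $\mathbb E\exp(\lambda^\top M_m-\frac12\lambda^\top W_m^{1/3}\lambda)\le1$ for each $\lambda\in\mathbb R^d$. The weights $(1/3,2/3)$ are therefore Delyon's. Bercu and Touati (2019) study other weights, and Chugg et al. (2023) turn such supermartingales into PAC-Bayes bounds.

**Can the parameter be integrated out?** This is the method of mixtures (de la Peña et al., 2009), used in PAC-Bayes by Kuzborskij and Szepesvári (2019). For independent summands, a Gaussian mixture of Delyon's bound gives

$$\mathbb E\left[\sqrt{\frac{\det\langle M\rangle_m}{\det W_m^{\theta/3}}}\;\exp\Big(\frac\theta2T_m^{\theta/3}\Big)\right]\le(1-\theta)^{-d/2}.\tag{3}$$

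The right side is the chi-square value, but a random determinant remains on the left. Removing it by Hölder's inequality and a first-moment bound turns the deviation term $2\log(1/\delta)$ into $3\log(1/\delta)$.

Recent martingale bounds also carry a condition number (Whitehouse et al., 2023) or a determinant (Janz, 2026). For general martingales, Chen et al. (2026) show that nontrivial scale-invariant bounds exist only in dimension one.

**Can we symmetrise?** For symmetric summands, $T^1_m$ satisfies exact chi-square moment bounds (Efron, 1969; Pinelis, 1994). Symmetrisation carries bounds of this kind over to general summands (Panchenko, 2003; Bertail et al., 2008). The normaliser then becomes $[M]_m+\langle M\rangle_m$, so the variance is again counted twice.

### 1.2 Originality of our approach

We keep the determinant inside the integral over $\lambda$. Independence lets us bound its expectation under an exponential tilt. What remains is a product of functions of one-dimensional projections of $\lambda$. After whitening, the directions of these projections decompose the identity, so the following result applies.

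**Lemma 1.1 (Geometric Brascamp–Lieb inequality; Brascamp and Lieb, 1976; Ball, 1989).** *Let $u_1,\dots,u_N\in\mathbb R^d$ be unit vectors and let $c_j>0$ satisfy $\sum_jc_ju_ju_j^\top=I_d$. For integrable $f_j:\mathbb R\to[0,\infty)$,*

$$\int_{\mathbb R^d}\prod_jf_j(\lambda^\top u_j)^{c_j}\,d\lambda\le\prod_j\Big(\int_{\mathbb R}f_j\Big)^{c_j}.$$

This reduces all laws and all dimensions to one explicit family of integrals on the line. We prove that these are at most their Gaussian counterparts. The comparison is not pointwise: an excess on one half-line is offset by a deficit on the other.

### 1.3 Contributions and outline

Our contributions are the following.

- We prove an exact chi-square bound on the exponential moments of self-normalised sums, without symmetry and without a determinant (Section 2). We also show that its constant, its weights and its independence assumption are needed.
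- We derive PAC-Bayes bounds for heavy-tailed vector-valued losses, with the complexity term of Gaussian data (Section 3).

Section 4 treats multinomial counts, where the bound becomes fully empirical. Appendix A proves the one-dimensional inequality, and Appendix B proves the optimality claims.

## 2 A chi-square bound for heavy-tailed sums

### 2.1 Main result

**Framework.** Let $X_1,\dots,X_m$ be independent centred vectors in $\mathbb R^d$ with $\mathbb E|X_i|^2<\infty$. Their laws may differ. Set

$$M_m=\sum_iX_i,\qquad[M]_m=\sum_iX_iX_i^\top,\qquad\langle M\rangle_m=\sum_i\mathbb EX_iX_i^\top.$$

To include singular matrices, define

$$T_m^a=\sup_{\lambda\in\mathbb R^d}\{2\lambda^\top M_m-\lambda^\top W_m^a\lambda\}.\tag{4}$$

This agrees with the earlier formula when $W_m^a$ is invertible. Finally, put

$$a(\theta)=\min(\theta/2,\,1/3).$$

**Theorem 2.1.** *For all $m,d\ge1$ and all $\theta\in(0,1)$,*

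$$\mathbb E\exp\Big(\frac\theta2\,T_m^{a(\theta)}\Big)\le(1-\theta)^{-d/2}.$$

*In particular, for $2/3\le\theta<1$,*

$$\mathbb E\exp\Big(\frac\theta2\,M_m^\top\big(\tfrac13[M]_m+\tfrac23\langle M\rangle_m\big)^{-1}M_m\Big)\le\mathbb E\exp\Big(\frac\theta2\chi^2_d\Big).$$

The proof is in Section 2.2.

**Analysis of the bound.** The normaliser has expectation $\operatorname{Cov}(M_m)$, so the variance is not inflated. The statistic is invariant under invertible linear maps, and the bound has no remainder term. The next result shows how little room is left.

**Proposition 2.2.**

1. *For iid summands with invertible covariance, the left side of Theorem 2.1 converges to the right side as $m\to\infty$.*
2. *For every $a\in[0,1]\setminus\{1/3\}$, there are $\theta<1$ and bounded iid real summands such that $\sup_m\mathbb Ee^{\theta T_m^a/2}=\infty$.*
3. *If $\theta\le1/2$ and $0\le a\le\theta/10$, the theorem fails with $a$ in place of $a(\theta)$, already for $m=d=1$.*
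4. *For martingales with bounded increments, $\mathbb Ee^{\theta T_m^a/2}$ has no finite uniform bound, whatever $a\in[0,1]$ and $\theta>0$.*

**Comparison with literature.** The closest result we know is (3). Its determinant ratio is near one on typical large iid samples, so our gain there is small. What Theorem 2.1 adds is a deterministic, distribution-free threshold with the exact Gaussian constants. This includes laws under which the empirical covariance does not concentrate at all.

Moderate deviation theorems for Hotelling's statistic (Dembo and Shao, 2006; Jing et al., 2026) reach Gaussian behaviour asymptotically. Ramdas and Martinez-Taboada (2026) construct finite-sample ellipsoids with a chi-square limit, given a sub-Gaussian proxy. Our bound is exact at every sample size under second moments alone. Like (1), it involves the true covariance.

### 2.2 Proof of Theorem 2.1

We need two lemmas. The first uses the fact that the determinant is affine along rank-one updates, which also underlies the mixed characteristic polynomials of Marcus et al. (2015).

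**Lemma 2.3.** *Let $(Y_i,\rho_i)$ be independent pairs, with $Y_i\in\mathbb R^d$ square integrable and $\rho_i\ge0$ bounded. For any positive definite $A$,*

$$\mathbb E\Big[\det\Big(A+\sum_iY_iY_i^\top\Big)\prod_i\rho_i\Big]\le\det\Big(A+\sum_i\mathbb E[\rho_iY_iY_i^\top]\Big)\prod_i\max(1,\mathbb E\rho_i).$$

*Proof.* For a single pair, let $B=\mathbb E[\rho YY^\top]$. Then

$$\mathbb E[\rho\det(A+YY^\top)]=\big(\mathbb E\rho+\operatorname{tr}(A^{-1}B)\big)\det A\le\max(1,\mathbb E\rho)\det(A+B),$$

because $1+\operatorname{tr}C\le\det(I+C)$ for positive semidefinite $C$. Apply this to each pair in turn, conditionally on those that remain. ∎

For $b>0$, write

$$r_b(y)=e^{y-by^2},\qquad g_b(y)=r_b(y)-1-y.$$

**Lemma 2.4.** *Let $\theta\in(0,1)$, $a=a(\theta)$, $b=a/(2\theta)$ and $\varepsilon=1/\theta-1$. Put $\Phi(y)=\frac{1-a}{2\theta}y^2-g_b(y)_+$. For every $\tau>0$,*

$$\int_{\mathbb R}\exp\Big(\frac a2\big(r_b(y)-1\big)-\tau\Phi(y)\Big)\,dy\le\sqrt{\frac{2\pi}{\tau\varepsilon}}.$$

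Lemma 2.4 is proved in Appendix A. We keep its notation and drop the indices from $M$, $W$ and $T$.

*Step 1: reductions.* Each $X_i$ lies almost surely in the range of $\langle M\rangle$. Restricting to that range can only lower $d$, so we may assume that $\langle M\rangle$ is invertible.

Replace each $X_i$ by its conditional expectations along finite $\sigma$-algebras increasing to $\sigma(X_i)$. The approximations are independent and centred, and they converge almost surely and in $L^2$. Their statistics therefore converge almost surely to $T$. By Fatou's lemma, it suffices to treat finitely supported laws. By linear invariance, we may also take $\langle M\rangle=I_d$.

Let $x_j$ be the nonzero atoms of the sum of the laws of the $X_i$, and let $\nu_j$ be their masses. Put $c_j=\nu_j|x_j|^2$ and $u_j=x_j/|x_j|$. Then

$$\sum_jc_ju_ju_j^\top=I_d,\qquad\sum_jc_j=d.\tag{5}$$

*Step 2: a Gaussian integral.* Completing the square gives

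$$e^{\theta T/2}=(2\pi\theta)^{-d/2}\int_{\mathbb R^d}\sqrt{\det W}\,\exp\Big(\lambda^\top M-\frac{\lambda^\top W\lambda}{2\theta}\Big)d\lambda.\tag{6}$$

With $\rho_i=r_b(\lambda^\top X_i)$, the exponential in the integrand equals $e^{-(1-a)|\lambda|^2/(2\theta)}\prod_i\rho_i$.

*Step 3: expectation at fixed $\lambda$.* Write $y_j=\lambda^\top x_j$. Apply Cauchy–Schwarz, and then Lemma 2.3 with $A=(1-a)I_d$ and $Y_i=\sqrt a\,X_i$:

$$\mathbb E\Big[\sqrt{\det W}\prod_i\rho_i\Big]\le\Big(\prod_i\mathbb E\rho_i\Big)^{1/2}\Big(\mathbb E\Big[\det W\prod_i\rho_i\Big]\Big)^{1/2}\le\sqrt{\det B}\,\prod_i\max(1,\mathbb E\rho_i).$$

Here, by (5), $B=I_d+a\sum_jc_j(r_b(y_j)-1)u_ju_j^\top$. The inequality $\log\det B\le\operatorname{tr}(B-I_d)$ gives

$$\sqrt{\det B}\le\exp\Big(\frac a2\sum_jc_j\big(r_b(y_j)-1\big)\Big).$$

Since $X_i$ is centred, $\mathbb E\rho_i=1+\mathbb Eg_b(\lambda^\top X_i)$. Hence

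$$\prod_i\max(1,\mathbb E\rho_i)\le\exp\Big(\sum_j\nu_j\,g_b(y_j)_+\Big).$$

Finally, $|\lambda|^2=\sum_j\nu_jy_j^2$. The expectation of the integrand in (6) is therefore at most $\prod_jf_j(\lambda^\top u_j)^{c_j}$, where

$$f_j(t)=\exp\Big(\frac a2\big(r_b(|x_j|t)-1\big)-\frac{\Phi(|x_j|t)}{|x_j|^2}\Big).$$

*Step 4: integration.* Lemma 2.4 with $\tau=|x_j|^{-2}$ gives $\int f_j\le\sqrt{2\pi/\varepsilon}$. Tonelli's theorem, Lemma 1.1 and (5) yield

$$\mathbb Ee^{\theta T/2}\le(2\pi\theta)^{-d/2}(2\pi/\varepsilon)^{d/2}=(1-\theta)^{-d/2}.\qquad∎$$

### 2.3 A corollary: the Laurent–Massart inequality under second moments

Laurent and Massart (2000) proved that $\mathbb P(\chi_d^2\ge d+2\sqrt{dt}+2t)\le e^{-t}$. The same constants hold in our framework.

**Corollary 2.5.** *Let $t>0$, $x=d+2\sqrt{dt}+2t$ and $a=a(1-d/x)$. Then*

$$\mathbb P(T_m^a\ge x)\le e^{-t}.$$

*The weight is $a=1/3$ whenever $t\ge0.39\,d$.*

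*Proof.* Put $s=\sqrt{t/d}$, so that $x/d=1+2s+2s^2\le e^{2s}$. Markov's inequality with $\theta=1-d/x$ bounds the probability by

$$(x/d)^{d/2}e^{-(x-d)/2}\le e^{ds-d(s+s^2)}=e^{-t}.$$

If $t\ge0.39\,d$, then $x\ge3d$, so $\theta\ge2/3$. ∎

## 3 PAC-Bayes learning with vector-valued heavy-tailed losses

### 3.1 Main result

**Framework.** Let $(z_i)_{i\ge1}$ be independent, and let $P$ be a data-free prior on a predictor space $\mathcal H$. Let $X_i(z_i,h)\in\mathbb R^d$ be jointly measurable, and assume it is centred and square integrable for each $h$. Define $M_m(h)$, $W_m^a(h)$ and $T_m^a(h)$ as in Section 2. For $\delta\in(0,1)$, set

$$K(Q)=\mathrm{KL}(Q,P)+\log(1/\delta),$$

$$C_d(Q)=\inf_{j\in\mathbb N,\,j\ge1}\,(1+2^{-j})\Big[2K(Q)+d\log(1+2^j)+2\log\big(j(j+1)\big)\Big].$$

**Theorem 3.1.** *Fix $m\ge1$ and $\theta\in(0,1)$. Each of the following holds with probability at least $1-\delta$, simultaneously for all posteriors $Q$:*

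$$\mathbb E_{h\sim Q}\,T_m^{a(\theta)}(h)\le\frac1\theta\Big(2K(Q)+d\log\frac1{1-\theta}\Big),\tag{7}$$

$$\mathbb E_{h\sim Q}\,T_m^{1/3}(h)\le C_d(Q).\tag{8}$$

*If the $z_i$ are iid and the function $X_i$ does not depend on $i$, each bound also holds simultaneously for all $n\ge m$, with $\frac mnT_n$ in place of $T_m$.*

**Analysis of the bound.** By Cauchy–Schwarz, (8) implies that for every $v\in\mathbb R^d$ and every $Q$ for which the right side is finite,

$$|v^\top M_m(Q)|\le\sqrt{C_d(Q)\;v^\top W_m^{1/3}(Q)\,v}.\tag{9}$$

Both the posterior and the combination $v$ of the losses may thus be chosen after seeing the data. Taking $2^j$ of order $K$ gives $C_d\le2K+d\log K+O(\log\log K)$ for fixed $d$ and large $K$. The term $C_d$ depends neither on $m$ nor on the scale of the losses.

### 3.2 Proof of Theorem 3.1

Let $Y_n=\mathbb E_{h\sim P}\exp\big(\frac{\theta m}{2n}T_n^{a(\theta)}(h)\big)$. Theorem 2.1 and Tonelli's theorem give $\mathbb EY_m\le(1-\theta)^{-d/2}$. By Markov's inequality, $Y_m\le\delta^{-1}(1-\theta)^{-d/2}$ with probability at least $1-\delta$. The Donsker–Varadhan inequality $\mathbb E_Q\psi\le\mathrm{KL}(Q,P)+\log\mathbb E_Pe^\psi$ then gives (7).

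For (8), apply (7) with $\theta_j=(1+2^{-j})^{-1}\ge2/3$ and failure probability $\delta/(j(j+1))$, and take a union bound over $j$.

For the iid statement we use the reverse-time argument of Manole and Ramdas (2023) and Chugg et al. (2023). By (4), $T_n^a(h)/n$ is a supremum of affine functions of the sample mean of $(X_i,X_iX_i^\top)$. That sample mean is a reverse martingale for the exchangeable filtration. By Jensen's inequality, $(Y_n)_{n\ge m}$ is a nonnegative reverse submartingale. Doob's inequality $\mathbb P(\sup_{n\ge m}Y_n>y)\le\mathbb EY_m/y$ now replaces Markov's inequality. ∎

### 3.3 A corollary: batch learning without a tuning parameter

Let the data be iid, and let the real loss $\ell(h,z)$ have mean $R(h)$ and finite variance $\sigma^2(h)$. Write $R_m(h)$ for the empirical risk. Applying (9) to $X_i=\ell(h,z_i)-R(h)$ gives the following.

**Corollary 3.2.** *With probability at least $1-\delta$, for all $Q$ for which the right side is finite,*

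$$\big|\mathbb E_{h\sim Q}[R(h)-R_m(h)]\big|\le\sqrt{\frac{C_1(Q)}m\;\mathbb E_{h\sim Q}\Big[\frac1{3m}\sum_{i=1}^m\big(\ell(h,z_i)-R(h)\big)^2+\frac23\sigma^2(h)\Big]}.$$

For a nonnegative loss we have $(\ell-R)^2\le\ell^2+R^2$. The bracket is then at most $\frac1{3m}\sum_i\ell(h,z_i)^2+\frac23\mathbb E_z\ell(h,z)^2$.

**Comparison with literature.** To leading order in $K$, this is (1) at its data-dependent optimal $\lambda$, with weights $(1/3,2/3)$ in place of $(1,1)$. The bounds of Kuzborskij and Szepesvári (2019) either add an expected variance term to the normaliser or require a scale parameter.

For $d=1$, Delyon's supermartingale with a grid on $\lambda$ also gives the leading term $2K$, with a remainder that depends on the scale of $W$. The scalar gain over that route is the removal of this dependence. For vectors, (7) and (8) also dispense with determinants and condition numbers.

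## 4 Application to multinomial counts

**Framework.** Let $z_1,\dots,z_m$ be iid with law $p$ on $\{1,\dots,k\}$, where $k\ge2$. They might be the error types of a fixed classifier. Let $\hat p$ be their empirical law. With $0/0=0$, define

$$D_a(\hat p,p)=\sum_{j=1}^k\frac{(\hat p_j-p_j)^2}{a\hat p_j+(1-a)p_j}.$$

The statistic $mD_a$ interpolates between Pearson's ($a=0$) and Neyman's ($a=1$).

**Theorem 4.1.** *For all $m$, $p$ and $\theta\in(0,1)$, with $a=a(\theta)$,*

$$\mathbb E\exp\Big(\frac\theta2\cdot\frac{mD_a}{1+a^2D_a}\Big)\le(1-\theta)^{-(k-1)/2}.$$

*Take $x$ and $a$ from Corollary 2.5, with $d=k-1$ and $t=\log(1/\delta)$. If $m>a^2x$, the convex set $\{p':D_a(\hat p,p')\le x/(m-a^2x)\}$ contains $p$ with probability at least $1-\delta$.*

*Proof.* The vectors $X_i=e_{z_i}-p$ lie in a subspace of dimension $k-1$. Put $q=a\hat p+(1-a)p$. For $f\in\mathbb R^k$, let $\Delta=f^\top(\hat p-p)$. Then $f^\top M_m=m\Delta$ and

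$$f^\top W_m^af=m\sum_jq_j(f_j-f^\top p)^2=m\big(\operatorname{Var}_q(f)+a^2\Delta^2\big).$$

Cauchy–Schwarz gives $\Delta^2\le D_a\operatorname{Var}_q(f)$, with equality for $f_j=(\hat p_j-p_j)/q_j$. Hence

$$T_m^a=\sup_f\frac{(f^\top M_m)^2}{f^\top W_m^af}=\frac{mD_a}{1+a^2D_a}.$$

Now apply Theorem 2.1 and Corollary 2.5. The region is convex because $(s,w)\mapsto s^2/w$ is convex. ∎

No lower bound on the expected cell counts is needed. For the likelihood ratio, a different statistic with the same limit, Agrawal (2020) proved $\mathbb Ee^{\theta m\mathrm{KL}(\hat p,p)}\le(1-\theta)^{-(k-1)}$. That bound corresponds to $2(k-1)$ degrees of freedom, whereas Theorem 4.1 has the asymptotically correct $k-1$.

## 5 Conclusion

For independent data, a suitable average of the two quadratic variations gives heavy-tailed sums the exact chi-square exponential moment bound in every dimension. The corresponding PAC-Bayes bounds have the complexity term of Gaussian data.

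For $\theta<2/3$, our weight $\theta/2$ has the smallest possible order as $\theta\to0$. We have not determined whether the weight $1/3$ also works in that range.

## A The one-dimensional inequality

Write $g=g_{1/4}$, and define

$$\omega_b(y)=\exp\Big(\frac{r_b(y)-1}6\Big),\qquad F_s(y)=y^2+s\Big(\frac{y^2}2-2g(y)_+\Big).$$

Thus $F_2=2y^2-4g_+$ and $F_{2/3}=\frac43(y^2-g_+)$. Both are nonnegative, since $g\le g_{1/6}\le y^2/3$ by (2). Inequality (2) itself holds because $(1+y+y^2/3)/r_{1/6}$ has derivative $y^3/(9r_{1/6})$.

**Lemma A.1.** *For every $z>0$,*

$$\text{(i)}\quad\int_{\{F_2\le z^2\}}\omega_{1/6}\le2z,\qquad\qquad\text{(ii)}\quad\int_{\{F_{2/3}\le z^2\}}\omega_{1/4}\le2z.$$

### A.1 Proof of Lemma 2.4 from Lemma A.1

For $F\ge0$ we have $e^{-\tau F/2}=\int_0^\infty\tau ze^{-\tau z^2/2}\mathbf 1\{F\le z^2\}\,dz$. Lemma A.1 therefore gives, for every $\tau>0$,

$$\int\omega_{1/6}\,e^{-\tau F_2/2}\le\sqrt{2\pi/\tau},\qquad\int\omega_{1/4}\,e^{-\tau F_{2/3}/2}\le\sqrt{2\pi/\tau}.\tag{10}$$

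*Case $\theta\ge2/3$.* Here $a=1/3$, $\varepsilon\le1/2$ and $b=(1-2\varepsilon)\frac16+2\varepsilon\cdot\frac14$. Convexity of $b\mapsto g_b(y)_+$ and (2) give

$$\Phi\ge\frac{1+\varepsilon}3y^2-\frac{1-2\varepsilon}3y^2-2\varepsilon g_+=\frac\varepsilon2F_2.$$

The weight $e^{a(r_b-1)/2}$ equals $\omega_b\le\omega_{1/6}$. The first bound in (10), with $\tau\varepsilon$ in place of $\tau$, finishes this case.

*Case $\theta\le2/3$.* Here $b=1/4$, $\Phi=\frac\varepsilon2F_{1/\varepsilon}$, and the weight equals $\omega_{1/4}^{3\theta/2}$. Consider the set of pairs $(s,\kappa)$ such that

$$\int\omega_{1/4}^\kappa\,e^{-\tau F_s/2}\le\sqrt{2\pi/\tau}\quad\text{for all }\tau>0.$$

This set is convex by Hölder's inequality. It contains $(0,0)$. By (10) and $\omega_{1/4}\le\omega_{1/6}$, it also contains $(2/3,1)$ and $(2,1)$.

The pair $(s,\kappa)=(1/\varepsilon,3\theta/2)$ has $\kappa\le1$ and $s/\kappa=\frac2{3(1-\theta)}\in[2/3,2]$. It therefore lies in the triangle spanned by these three points. ∎

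### A.2 A comparison principle

The function $V=2y^2-4g$ satisfies $V(0)=0$ and $V'=(1-y/2)V+2y+y^3$. For a $C^1$ function $L$ with $L(0)=0$, put

$$\mathcal DL=2y+y^3+(1-y/2)L-L'.$$

Then $\big((V-L)/r_{1/4}\big)'=\mathcal DL/r_{1/4}$. Consequently, on any interval containing $0$,

$$y\,\mathcal DL(y)\ge0\ \text{ throughout}\quad\Longrightarrow\quad V\ge L\ \text{ throughout}.\tag{11}$$

### A.3 Proof of Lemma A.1(i)

*A lower bound on $F_2=\min(V,2y^2)$.* Define an increasing $C^1$ function $\zeta$ on $(-\infty,2]$ by the following table.

| Range | $\zeta(y)$ | $\mathcal D(\zeta^2)(y)$ |
|---|---|---|
| $y\le-1$ | $\frac{11}{12}y$ | $\frac y{288}(92+242y+167y^2)$ |
| $-1\le y\le0$ | $y+\frac{y^2}6+\frac{y^3}{12}$ | $y^3\big(\frac1{18}-\frac{y(1+y)}9-\frac{y^3(2+y)}{288}\big)$ |
| $0\le y\le2$ | $y+\frac{y^2}6+\frac{y^3}{36}$ | $y^3\big(\frac12-\frac{7y}{54}-\frac{y^2}{27}-\frac{5y^3}{1296}-\frac{y^4}{2592}\big)$ |

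Each bracket in the last column is positive on its range. The first has negative discriminant. The second is at least $1/18$. The third is decreasing and equals $1/18$ at $y=2$. By (11), $V\ge\zeta^2$.

Moreover, $|\zeta(y)|\le|y|$ for $y\le0$, and $g(y)\le e-3<0$ for $y\ge2$. Hence

$$F_2\ge\zeta^2\ \text{ on }(-\infty,0],\qquad F_2\ge\min(\zeta,\sqrt2y)^2\ \text{ on }[0,2],\qquad F_2=2y^2\ \text{ on }[2,\infty).\tag{12}$$

*An upper bound on the weight.* Let $\pi_1=1+y/6+y^2/12$. We claim that $\omega_{1/6}\le\pi_1$ on $[-1,2]$, that is, $r_{1/6}-1\le6\log\pi_1$.

On $[-1,0]$ we have $(1+y/2)^2\le\pi_1$. By (2),

$$6\log\pi_1\ge6\Big(1-\frac1{\pi_1}\Big)=y+\frac{y^2}2-\frac{y^2(1+y/2)^2}{6\pi_1}\ge y+\frac{y^2}3\ge r_{1/6}-1.$$

On $[0,2]$ we compare derivatives. We have $(6\log\pi_1)'=(1+y)/\pi_1$, while (2) gives $r_{1/6}'\le1+2y/3-y^3/9$. Now

$$1+y-\Big(1+\frac{2y}3-\frac{y^3}9\Big)\pi_1=\frac y{108}\big(18-21y+6y^2+2y^3+y^4\big).$$

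Since $2y^3\ge6y-4$ for $y\ge0$, the last bracket is at least $14-15y+6y^2>0$. This proves the claim.

By monotonicity, $\omega_{1/6}\le\pi_1(-1)=11/12$ on $(-\infty,-1]$. Everywhere, $\omega_{1/6}\le\exp((e^{3/2}-1)/6)<9/5$.

*Levels $z\le2\sqrt2$.* Define $v>0$ and $u\in(0,2]$ by

$$\zeta(-v)=-z,\qquad\min(\zeta(u),\sqrt2u)=z.$$

Such a $u$ exists because $\zeta(2)=26/9>2\sqrt2$. By (12), the sublevel set lies in $[-v,u]$. Put $w=\min(v,1)$ and $\eta=w^2/12-w^3/18\le1/36$. Integrating the bounds on the weight gives

$$\int_{-v}^0\omega_{1/6}\le z+\eta,\qquad\int_0^u\omega_{1/6}\le\zeta(u)-\frac{u^2}{12}.$$

It remains to show that $\zeta(u)-u^2/12\le z-\eta$.

- Suppose $z=\zeta(u)$. Since $\zeta(w-w^2/3)\le w-w^2/6+w^3/36\le-\zeta(-w)\le z$, we have $u\ge w-w^2/3$. Thus $u^2\ge w^2(1-2w/3)=12\eta$.
- Otherwise $z=\sqrt2u<\zeta(u)$. This forces $u>1$, because $\zeta(y)\le\frac{43}{36}y$ on $[0,1]$. Then $\zeta(u)-u^2/12\le\frac{23}{18}u\le z-\frac18$.

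*Levels $z>2\sqrt2$.* Put $u=z/\sqrt2>2$. For $y\le-3$,

$$F_2=2(y+1)^2+2-4r_{1/4}\ge2(y+1)^2.$$

Together with (12), this places the sublevel set in $[-u-1,u]$. Since $\int_{-1}^2\pi_1=7/2$, its weighted length is at most

$$\frac{11}{12}u+\frac72+\frac95(u-2)<2.72\,u<2z.\qquad∎$$

### A.4 Proof of Lemma A.1(ii)

*Bounds on $J=[-\sqrt2,\sqrt2]$.* For $L=y^2+y^3/3+y^4/6$ we have $\mathcal DL=y^3(2-y^2)/12$. By (11),

$$g\le\gamma:=\frac{y^2}4-\frac{y^3}{12}-\frac{y^4}{24}\quad\text{on }J.$$

Let $\xi=y+y^2/18+y^3/48$, which is increasing. Since $\gamma\ge0$ on $J$,

$$F_{2/3}\ge y^2+\frac{y^3}9+\frac{y^4}{18}\ge\xi^2\quad\text{on }J.\tag{13}$$

The last step holds because

$$\xi^2=y^2+\frac{y^3}9+y^4\Big(\frac1{324}+\frac1{24}+\frac y{432}+\frac{y^2}{2304}\Big),$$

and the bracket is below $0.05$ on $J$.

Let $\pi_2=1+y/6+y^2/16\ge8/9$. Differentiation shows that $\log(1+x)\ge x-\frac9{16}x^2$ for $x\ge-1/9$. Taking $x=\pi_2-1$, we obtain on $J$

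$$6\log\pi_2-(y+\gamma)\ge y^2\Big(\frac1{32}+\frac{5y}{384}+\Big(\frac1{24}-\frac{27}{2048}\Big)y^2\Big)\ge0.$$

As $6\log\omega_{1/4}=y+g$, it follows that $\omega_{1/4}\le\pi_2$ on $J$.

*Bounds on the tails.* For $y\le-\sqrt2$ we have $g\ge0$ and $r_{1/4}\le e^{-\sqrt2-1/2}<0.15$. Hence

$$y^2-g_+\ge(y+\tfrac12)^2+0.6,\qquad\omega_{1/4}<0.87\qquad(y\le-\sqrt2).\tag{14}$$

On the other side, $g(6/5)=e^{0.84}-2.2<1/8$. The derivative $g'=(1-y/2)g-y(y-1)/2$ is negative at any $y\ge6/5$ where $g=1/8$. So $g$ stays below $1/8$ on $[6/5,\infty)$, and

$$y^2-g_+\ge y^2-\tfrac18,\qquad\omega_{1/4}\le e^{(e-1)/6}<\tfrac43\qquad(y\ge6/5).\tag{15}$$

Put $t=\sqrt3z/2$. The sublevel set is $\{y^2-g_+\le t^2\}$.

*Levels $z\le1.36$.* Here $t^2<1.39$, while (14) and (15) give $y^2-g_+>1.43$ outside $J$. So the sublevel set lies in $J$.

Since $\xi(\sqrt2)>-\xi(-\sqrt2)>1.362$, there are $u,v\in(0,\sqrt2)$ with $\xi(u)=z=-\xi(-v)$. We have $u\le v$ because $\xi(v)\ge-\xi(-v)$. By (13), the weighted length is at most

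$$\int_{-v}^u\pi_2=\Big[\xi(y)+\frac{y^2}{36}\Big]_{-v}^u=2z+\frac{u^2-v^2}{36}\le2z.$$

*Levels $z>1.36$.* Now $t>1.177$. Put

$$u=t+\frac1{16t}>\frac65,\qquad v=t+\frac12-\frac{0.3}t>\sqrt2.$$

Then $u^2\ge t^2+1/8$ and $(v-\frac12)^2\ge t^2-0.6$. By (14) and (15), the sublevel set lies in $[-v,u]$. Since $\int_{-\sqrt2}^{6/5}\pi_2<2.6625$, its weighted length is at most

$$2.6625+\frac43\Big(u-\frac65\Big)+0.87(v-\sqrt2)\le2.2034\,t+0.268-\frac{0.177}t.$$

Finally, $2z>2.3094\,t$. So $2z$ exceeds this bound by at least

$$0.106\,t+\frac{0.177}t-0.268\ge2\sqrt{0.106\times0.177}-0.268>0.005.\qquad∎$$

## B Proof of Proposition 2.2

*Item 1.* By the law of large numbers and the central limit theorem, $T_m^{a(\theta)}$ converges in law to $\chi_d^2$. Fatou's lemma gives $\liminf_m\mathbb Ee^{\theta T_m^{a(\theta)}/2}\ge(1-\theta)^{-d/2}$. Theorem 2.1 gives the matching upper bound.

*Item 2.* Let $X_i=2$ with probability $1/3$, and $X_i=-1$ otherwise. Then $X_i^2=2+X_i$. On the event $M_m=mx$,

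$$\frac{T_m^a}{2m}=G(x):=\frac{x^2}{2(2+ax)}=\frac{x^2}4-\frac{ax^3}8+O(x^4).$$

Let $I(x)$ be the relative entropy of the Bernoulli law with parameter $(1+x)/3$ with respect to the one with parameter $1/3$. Then $I(x)=x^2/4-x^3/24+O(x^4)$, so

$$G(x)-I(x)=\Big(\frac13-a\Big)\frac{x^3}8+O(x^4).$$

If $a\ne1/3$, there is a small rational $x$ with $G(x)>I(x)$. Choose $\theta<1$ such that $\theta G(x)>I(x)$. Whenever $m(1+x)/3$ is an integer, the standard binomial bound gives $\mathbb P(M_m=mx)\ge e^{-mI(x)}/(m+1)$. The exponential moment therefore diverges along these $m$.

*Item 3.* Put $q=\theta/10$. Let $X_1$ take each of the values $\pm1$ with probability $q/2$, and the value $0$ otherwise. On $\{X_1\ne0\}$ we have $W_1^a\le2q$. Hence, for $\theta\le1/2$,

$$\mathbb Ee^{\theta T_1^a/2}\ge1+q(e^{5/2}-1)>1+\theta\ge(1-\theta)^{-1/2}.$$

*Item 4.* Fix $A>0$, and stop a simple random walk $(S_n)$ at the first time $N\ge1$ with $S_N^2\ge AN$. By the law of the iterated logarithm, $N$ is almost surely finite. Both quadratic variations of the stopped walk equal $\min(N,m)$, so $T_m^a\ge A$ on $\{N\le m\}$. Thus $\liminf_m\mathbb Ee^{\theta T_m^a/2}\ge e^{\theta A/2}$, and $A$ is arbitrary. ∎
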